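\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A short proof of local convergence of the alternating direction\\ method of multipliers for nonconvex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harwood proved that the alternating direction method of multipliers (ADMM) converges near a regular local minimizer, even when the objective and constraints are nonconvex and the subproblems are solved only locally.
We give a short, self-contained proof under the same assumptions.
Near the solution, one iteration is a smooth map of a single error vector, and one identity shows that the derivative of this map has norm less than one.
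The same argument gives a linear rate and an explicit condition on the penalty parameter.
\end{abstract}

\section{Introduction}

This note concerns ADMM for smooth problems in which nonconvex equality constraints are kept in the subproblem.
Harwood \cite[Theorem~1]{harwood} showed that the unmodified method, with a large enough penalty parameter, converges locally to a KKT point at which the constraint gradients are independent and the second-order sufficient condition holds.
His proof adapts the convex argument of \cite[Appendix~A]{boyd} by means of a perturbed version of the problem.
It takes nine lemmata and three propositions.

Other convergence results for nonconvex ADMM have different hypotheses.
Wang, Yin and Zeng \cite{wang} and, recently, Lin, Yang, Chen and Ma \cite{lin} prove global results under global Lipschitz and coercivity conditions.
Xie, Yang and Li \cite{xie} prove local convergence under a second-order condition; they allow a polyhedral term in the objective but require a convex constraint set.
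Rockafellar \cite{rockafellar} and Evens, Latafat and Patrinos \cite{evens} study the closely related progressive decoupling and Spingarn methods through local proximal point theory.

Another line of work studies ADMM through its iteration matrix.
Zhang \cite{zhang} treats equality-constrained quadratic programs, Boley \cite{boley} treats linear and convex quadratic programs, and Liang, Fadili and Peyr\'e \cite{liang} linearize the method on partly smooth convex problems.
Raghunathan and Di~Cairano \cite{raghunathan} obtain a contraction for convex quadratic programs from a positive definite reduced Hessian and independent constraint gradients.
We bring this point of view to Harwood's setting.

\textbf{Contribution and structure.}
We prove Harwood's theorem from two short lemmata.
The first is the usual implicit function argument for the subproblem.
The second consists of one identity, which replaces the perturbed problem and all estimates of objective values and residuals.
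The setting is described in \S\ref{sec:statement}, and the proof occupies \S\ref{sec:prelim} and \S\ref{sec:convergence}.
Section~\ref{sec:discussion} compares it with earlier arguments and credits its ingredients.
As in Harwood's proof, the radius of convergence is chosen after the penalty parameter.
The examples in \S\ref{sec:examples} show that this order is unavoidable, and that the constant in our penalty condition is the best possible.

\section{Statement and preliminaries}
\label{sec:statement}

\subsection{Problem statement, notation}

Given $f:\R^n\to\R$, $c:\R^n\to\R^p$, $A\in\R^{q\times n}$, $B\in\R^{q\times m}$ and $b\in\R^q$, consider
\begin{equation}
\tag{P}\label{P}
\min_{x,y}\;\{\, f(x) : c(x)=0,\ Ax+By=b \,\}.
\end{equation}
The columns of the $n\times p$ matrix $\nabla c(x)$ are the gradients of the components $c_j$.
We write $\norm{\cdot}$ for the Euclidean norm and for the matrix norm it induces.
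The orthogonal projector onto the range of $B$ is $P$, and $Q=I-P$ is the orthogonal projector onto $\ker B\tr$.

\subsection{Method statement}

For a penalty parameter $\rho>0$, let
\[
L_\rho(x,y,\lambda)=f(x)+\lambda\tr(Ax+By-b)+\frac{\rho}{2}\norm{Ax+By-b}^2 .
\]
ADMM starts from $(y^0,\lambda^0)$ with $B\tr\lambda^0=0$.
For $k=0,1,2,\dots$, it takes a local minimizer $x^{k+1}$ of
\begin{equation}
\tag{SP}\label{SP}
\min_x\;\{\,L_\rho(x,y^k,\lambda^k) : c(x)=0\,\}
\end{equation}
and then sets
\[
y^{k+1}\in\arg\min_y L_\rho(x^{k+1},y,\lambda^k),
\qquad
\lambda^{k+1}=\lambda^k+\rho\,(Ax^{k+1}+By^{k+1}-b).
\]
We omit the stopping test, since the theorem is about the infinite sequence.

\subsection{Assumptions}

The hypotheses are Assumptions 1--3 of \cite{harwood}.

\begin{assumption}
\label{a:kkt}
The functions $f$ and $c$ are $C^1$, and each $x^{k+1}$ comes with a multiplier $\mu^{k+1}$ such that $(x^{k+1},\mu^{k+1})$ is a KKT point of \eqref{SP}.
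\end{assumption}

\begin{assumption}
\label{a:regular}
The functions $f$ and $c$ are $C^2$, and the point $(x^*,y^*,\mu^*,\lambda^*)$ satisfies
\[
\nabla f(x^*)+\nabla c(x^*)\mu^*+A\tr\lambda^*=0,\quad
B\tr\lambda^*=0,\quad
c(x^*)=0,\quad
Ax^*+By^*=b .
\]
Put $H_{xx}(x,\mu)=\nabla^2 f(x)+\sum_j\mu_j\nabla^2c_j(x)$ and
\[
H=H_{xx}(x^*,\mu^*),\qquad
G=\nabla c(x^*),\qquad
C=\begin{bmatrix}G\tr&0\\ A&B\end{bmatrix}.
\]
The matrix $C$ has full row rank, and $d\tr Hd>0$ for every nonzero $(d,e)\in\ker C$.
\end{assumption}

It follows that $G$ has full column rank.
So does $B$, as one sees by taking $d=0$ in the last condition.

\begin{assumption}
\label{a:nearest}
For each $k$, among the pairs formed by a local minimizer of \eqref{SP} and an associated multiplier, $(x^{k+1},\mu^{k+1})$ is the nearest to $(x^*,\mu^*)$.
\end{assumption}

\subsection{Preliminary analysis}
\label{sec:prelim}

Besides the implicit function theorem, we use two textbook facts.
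\begin{itemize}
\item[(F1)]
\emph{Finsler's lemma} (see \cite[Lemma~3.2.1]{bertsekas}).
Let $U$ be a subspace and $D$ a matrix.
If a symmetric matrix $S$ is positive definite on $U\cap\ker D$, then $S+\gamma D\tr D$ is positive definite on $U$ for all large $\gamma$.
Indeed, the compact sets $\{d\in U:\norm{d}=1,\ d\tr Sd+\gamma\norm{Dd}^2\le0\}$ shrink as $\gamma$ grows and have no common point, so they are eventually empty.
\item[(F2)]
\emph{Second-order sufficiency} \cite[Proposition~3.2.1]{bertsekas}.
A KKT point of a $C^2$ equality-constrained problem gives a local minimizer if the Hessian of the Lagrangian there is positive definite on the null space of the constraint Jacobian.
\end{itemize}

We first choose the penalty parameter.
If $d\ne0$, $G\tr d=0$ and $QAd=0$, then $Ad+Be=0$ for some $e$, so $d\tr Hd>0$ by Assumption~\ref{a:regular}.
By (F1), there is $\rho^*>0$ such that every $\rho>\rho^*$ satisfies
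\begin{equation}
\label{eq:rho}
d\tr Hd+\frac{\rho}{2}\norm{QAd}^2>0
\qquad\text{for all nonzero } d\in\ker G\tr .
\end{equation}

Next we combine the errors in $y$ and $\lambda$ into one vector,
\[
z^k=B(y^k-y^*)+\rho^{-1}(\lambda^k-\lambda^*).
\]
The optimality condition for $y^{k+1}$ says that $B\tr\lambda^{k+1}=0$.
Also $B\tr\lambda^0=B\tr\lambda^*=0$, so for all $k$
\begin{equation}
\label{eq:split}
Pz^k=B(y^k-y^*),\qquad Qz^k=\rho^{-1}(\lambda^k-\lambda^*).
\end{equation}
Since $b=Ax^*+By^*$, the multiplier update reads $(Q-P)z^{k+1}=Qz^k+A(x^{k+1}-x^*)$.
The reflection $Q-P$ preserves norms, and therefore
\begin{equation}
\label{eq:step}
\norm{z^{k+1}}=\norm{Qz^k+A(x^{k+1}-x^*)} .
\end{equation}
Finally, completing the square shows that \eqref{SP} is, up to an additive constant, the case $z=z^k$ of
\begin{equation}
\label{eq:SPz}
\min_x\;\Big\{\, f(x)+(\lambda^*)\tr Ax+\frac{\rho}{2}\norm{A(x-x^*)+z}^2 : c(x)=0\,\Big\}.
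\end{equation}
The KKT conditions of this problem are
\begin{equation}
\label{eq:kkt}
\nabla f(x)+\nabla c(x)\mu+A\tr\lambda^*+\rho A\tr\big(A(x-x^*)+z\big)=0,
\qquad c(x)=0 .
\end{equation}

\section{Convergence analysis}
\label{sec:convergence}

\subsection{Supporting results}

In this subsection Assumptions~\ref{a:kkt}--\ref{a:nearest} hold, and $\rho>0$ is fixed and satisfies \eqref{eq:rho}.
The first lemma says that $x^{k+1}$ is a smooth function of $z^k$.

\begin{lemma}
\label{lem:smooth}
For $z$ near $0$, system \eqref{eq:kkt} has a $C^1$ solution $(\hat x(z),\hat\mu(z))$, equal to $(x^*,\mu^*)$ at $z=0$, such that
$(x^{k+1},\mu^{k+1})=(\hat x(z^k),\hat\mu(z^k))$ whenever $\norm{z^k}$ is small enough.
\end{lemma}

\begin{proof}
At $z=0$ the pair $(x^*,\mu^*)$ solves \eqref{eq:kkt}, and the Jacobian with respect to $(x,\mu)$ is
\[
\begin{bmatrix}H+\rho A\tr A&G\\ G\tr&0\end{bmatrix}.
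\]
By \eqref{eq:rho} and $\norm{QAd}\le\norm{Ad}$, the matrix $H+\rho A\tr A$ is positive definite on $\ker G\tr$.
A null vector $(d,\nu)$ of the Jacobian has $G\tr d=0$ and hence $d\tr(H+\rho A\tr A)d=0$.
Thus $d=0$, and then $G\nu=0$ gives $\nu=0$.
The implicit function theorem now provides an open ball $N$ centered at $(x^*,\mu^*)$ and a $C^1$ map $(\hat x,\hat\mu)$ whose value at each small $z$ is the only solution of \eqref{eq:kkt} in $N$.

By (F1), there is $\gamma$ such that
\[
H_{xx}(\hat x(z),\hat\mu(z))+\rho A\tr A+\gamma\,\nabla c(\hat x(z))\nabla c(\hat x(z))\tr
\]
is positive definite at $z=0$, and so for all small $z$ by continuity.
The last term vanishes on $\ker\nabla c(\hat x(z))\tr$, so $\hat x(z)$ is a local minimizer of \eqref{eq:SPz} by (F2).
Hence, for small $z^k$, the ball $N$ contains a minimizer/multiplier pair of \eqref{SP}.
By Assumption~\ref{a:nearest} it also contains $(x^{k+1},\mu^{k+1})$.
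This pair solves \eqref{eq:kkt} with $z=z^k$ by Assumption~\ref{a:kkt}, so it equals $(\hat x(z^k),\hat\mu(z^k))$.
\end{proof}

In view of \eqref{eq:step}, we define
\[
T(z)=Qz+A(\hat x(z)-x^*).
\]
Then $T(0)=0$, and $\norm{z^{k+1}}=\norm{T(z^k)}$ whenever $z^k$ is small.

\begin{lemma}
\label{lem:contract}
The Jacobian $M$ of $T$ at $0$ satisfies $\norm{M}<1$.
\end{lemma}

\begin{proof}
Let $v\in\R^q$ be a unit vector, let $(d,\nu)$ be the derivative of $(\hat x,\hat\mu)$ at $0$ in the direction $v$, and put $w=Ad+v$.
Differentiating \eqref{eq:kkt} gives
\begin{equation}
\label{eq:linear}
Hd+G\nu+\rho A\tr w=0,\qquad G\tr d=0 .
\end{equation}
Multiplying the first equation by $d\tr$ yields $d\tr Hd=-\rho\,w\tr Ad$.
Since $v=w-Ad$ and $Mv=Qv+Ad=Qw+PAd$, we obtain
\begin{align}
\norm{v}^2-\norm{Mv}^2
&=\norm{w-Ad}^2-\norm{Qw}^2-\norm{PAd}^2 \notag\\
&=\norm{Pw}^2+\norm{QAd}^2-2\,w\tr Ad \notag\\
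&=\norm{Pw}^2+\frac{2}{\rho}\Big(d\tr Hd+\frac{\rho}{2}\norm{QAd}^2\Big).
\label{eq:identity}
\end{align}
By \eqref{eq:rho}, this is positive unless $d=0$ and $Pw=0$.
In that case $w=v$, so $B\tr v=0$, and \eqref{eq:linear} gives $G\nu+\rho A\tr v=0$.
These two equations say that $C\tr(\nu,\rho v)=0$, which is impossible because $C$ has full row rank and $v\ne0$.
Thus $\norm{Mv}<1$ on the whole unit sphere, which is compact.
\end{proof}

\subsection{Main result}

\begin{theorem}[Harwood {\cite[Theorem~1]{harwood}}]
\label{thm:main}
Under Assumptions~\ref{a:kkt}--\ref{a:nearest}, there is $\rho^*>0$ such that for each $\rho>\rho^*$ there is $\epsilon'>0$ with the following property.
If $\norm{(y^K,\lambda^K)-(y^*,\lambda^*)}<\epsilon'$ for some $K$, then
\[
(x^k,y^k,\mu^k,\lambda^k)\to(x^*,y^*,\mu^*,\lambda^*)\qquad\text{as }k\to\infty .
\]
\end{theorem}

\begin{proof}
Take $\rho^*$ from \S\ref{sec:prelim} and let $\rho>\rho^*$, so that \eqref{eq:rho} holds.
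By Lemma~\ref{lem:contract}, we can pick $\theta$ with $\norm{M}<\theta<1$.
Since $T(z)=Mz+o(\norm{z})$, Lemma~\ref{lem:smooth} and \eqref{eq:step} give $\delta>0$ such that
\begin{equation}
\label{eq:rate}
\norm{z^k}<\delta
\quad\Longrightarrow\quad
\norm{z^{k+1}}=\norm{T(z^k)}\le\theta\norm{z^k}.
\end{equation}
Set $\epsilon'=\delta/(\norm{B}+\rho^{-1})$.
Then $\norm{z^K}<\delta$, and by induction $\norm{z^k}\le\theta^{k-K}\norm{z^K}$ for all $k\ge K$.
Hence $(y^k,\lambda^k)\to(y^*,\lambda^*)$ by \eqref{eq:split} and the full column rank of $B$, and $(x^k,\mu^k)\to(x^*,\mu^*)$ by Lemma~\ref{lem:smooth}.
\end{proof}

The proof also improves the sublinear rate of \cite[Corollary~1]{harwood} to a linear one.
The Lyapunov function used there is $V^k=\rho\norm{B(y^k-y^*)}^2+\rho^{-1}\norm{\lambda^k-\lambda^*}^2$.

\begin{corollary}
\label{cor:rate}
The conclusion of Theorem~\ref{thm:main} holds for every $\rho>0$ that satisfies \eqref{eq:rho}.
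Moreover, there is $\theta\in(0,1)$ such that $V^{k+1}\le\theta^2V^k$ for $k\ge K$, and
$\norm{(x^k,y^k,\mu^k,\lambda^k)-(x^*,y^*,\mu^*,\lambda^*)}=O(\theta^k)$.
\end{corollary}

\begin{proof}
The only condition on $\rho$ used above was \eqref{eq:rho}.
By \eqref{eq:split} we have $V^k=\rho\norm{z^k}^2$.
Both estimates therefore follow from \eqref{eq:rate}, because $B$ has full column rank and $(\hat x,\hat\mu)$ is $C^1$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with earlier arguments}

The proof in \cite{harwood} applies sensitivity theory twice.
One application is to the subproblem, and it corresponds to our Lemma~\ref{lem:smooth}.
The other is to a version of \eqref{P} perturbed by the primal and dual residuals.
That part needs a neighborhood of optimality that is uniform in the perturbation, convexity of a penalized value function, and two bounds on objective values.
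The resulting inequalities are summed to show that the residuals vanish, and sensitivity theory then recovers the iterates from the residuals.
Lemma~\ref{lem:contract} replaces all of this second part.
The saving comes from differentiating before estimating: only the Hessian at the solution enters, and a strict contraction both confines the iterates and makes them converge.

The local theories in \cite{evens,rockafellar,xie} cover nonsmooth problems, which our argument does not, but they do not state Theorem~\ref{thm:main}.
The analysis in \cite{xie} assumes a convex constraint set, and in the nonconvex case the method of \cite{rockafellar} shortens the multiplier step.
To apply \cite{evens}, one would have to recast \eqref{P} as a linkage problem, derive local semimonotonicity and local solvability of the steps from Assumption~\ref{a:regular}, and then invoke the convergence theory of a nonmonotone proximal point method.

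\subsection{Sources of the ingredients}

Combining a primal and a dual variable from complementary subspaces into one vector is Spingarn's device \cite{spingarn}.
Up to a reflection, $z^k$ is the error in the Douglas--Rachford variable associated with ADMM \cite{eckstein}.
Lemma~\ref{lem:smooth} is Fiacco's sensitivity argument \cite{fiacco}, combined with Assumption~\ref{a:nearest} as in \cite[Lemma~4]{harwood}.
Identity \eqref{eq:identity} is an exact, linearized form of the classical Lyapunov estimate \cite[Appendix~A]{boyd}.
Lemma~\ref{lem:contract} is in effect a statement about quadratic programs, for which \cite{raghunathan,zhang} contain related results.
Condition \eqref{eq:rho} is a form of Rockafellar's elicitation of convexity \cite{rockafellar}, and a corresponding factor of two appears in the relaxation bounds of \cite{evens}.
Deducing local convergence from the derivative at a fixed point is the easy case of Ostrowski's theorem \cite[\S10.1]{ortega}.
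What this note adds is the observation that these elements, in the form \eqref{eq:step} and \eqref{eq:identity}, prove the whole nonconvex theorem.

\section{Illustrative examples}
\label{sec:examples}

Neither example is needed for the proof.
They show that two natural strengthenings are false.

\subsection{The radius must depend on $\rho$}

The statement in \cite{harwood} introduces $\epsilon'$ and $\rho^*$ together.
Its proof, however, fixes $\rho$ first and builds $\epsilon'$ from constants that depend on $\rho$, which is the order written out in Theorem~\ref{thm:main}.
We show that in general no single $\epsilon'$ works for all large $\rho$.

Take scalar variables, $f=0$, the linear constraint $x-y=0$, and
\[
c(x)=\pi^{-1}(1+x^2)\sin(\pi x).
\]
Assumption~\ref{a:regular} holds at $(x^*,y^*,\mu^*,\lambda^*)=0$, where $C$ is square and invertible.
The iterates satisfy $\lambda^k=0$ and $y^{k+1}=x^{k+1}$.
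The feasible set of \eqref{SP} is $\mathbb{Z}$, so every integer $j$ is a local minimizer, with multiplier $-\rho(j-y^k)/c'(j)$.
Since $|c'(j)|=1+j^2$, Assumption~\ref{a:nearest} selects the integer $j$ that minimizes
\[
\Delta(j,y^k)=j^2+\rho^2\,\frac{(j-y^k)^2}{(1+j^2)^2}.
\]
A minimizer exists because $\Delta\ge j^2$.
It is unique when $\rho^2$ is irrational and $y^k$ is a nonzero rational, since a tie between $i$ and $j$ then forces $i^2=j^2$ and $(i-y^k)^2=(j-y^k)^2$.

Given any $\epsilon'>0$ and $\rho^*>0$, choose an integer $\ell>1/\epsilon'$ and start from $y^0=1/\ell$.
Take $\rho>\max\{\rho^*,\ell^3\}$ with $\rho^2$ irrational.
Then
\[
\Delta(0,y^0)-\Delta(\ell,y^0)=\frac{4\rho^2}{(1+\ell^2)^2}-\ell^2>0,
\]
so $y^1$ is a nonzero integer.
If $y^k=j$ is a nonzero integer, then $\Delta(j,j)=j^2<\rho^2j^2=\Delta(0,j)$, so $y^{k+1}$ is one too.
Thus $|y^k|\ge1$ for all $k\ge1$, although $\norm{(y^0,\lambda^0)}<\epsilon'$ and $\rho>\rho^*$.

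\subsection{The constant in the penalty condition is sharp}

Following \cite[\S5.1]{harwood}, minimize $x_1x_2$ subject to $x_1-y=0$ and $x_2-y=0$, with no constraint $c$.
The solution and its multipliers are zero.
Here $A=I$, and $H$ acts as $1$ on the range of $B$ and as $-1$ on its orthogonal complement.
Condition \eqref{eq:rho} therefore says exactly that $\rho>2$, the threshold that Harwood finds for this example by computing eigenvalues.

For $\rho>1$ the subproblem has the unique minimizer $x^{k+1}=-\rho(H+\rho I)^{-1}z^k$, which gives $\lambda^{k+1}=\lambda^k/(1-\rho)$.
At $\rho=2$ the multipliers oscillate for every admissible $\lambda^0\ne0$.
Hence Corollary~\ref{cor:rate} becomes false if the factor $1/2$ in \eqref{eq:rho} is replaced by any larger number.

\section{Conclusions}

Near a regular solution, an ADMM step with locally solved nonconvex subproblems is a smooth map.
For large $\rho$, the second-order condition makes its derivative nonexpansive, and independence of the constraint gradients makes it a strict contraction.
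Harwood's theorem follows, together with a linear rate and the explicit penalty condition \eqref{eq:rho}.

\begin{thebibliography}{99}

\bibitem{bertsekas}
D.~P. Bertsekas.
\emph{Nonlinear Programming}, 2nd edition.
Athena Scientific, 1999.

\bibitem{boley}
D.~Boley.
Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs.
\emph{SIAM J. Optim.}, 23:2183--2207, 2013.

\bibitem{boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein.
Distributed optimization and statistical learning via the alternating direction method of multipliers.
\emph{Found. Trends Mach. Learn.}, 3:1--122, 2011.

\bibitem{eckstein}
J.~Eckstein and D.~P. Bertsekas.
On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators.
\emph{Math. Program.}, 55:293--318, 1992.

\bibitem{evens}
B.~Evens, P.~Latafat, and P.~Patrinos.
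Spingarn's method and progressive decoupling beyond elicitable monotonicity.
arXiv:2504.00836, 2025.

\bibitem{fiacco}
A.~V. Fiacco.
Sensitivity analysis for nonlinear programming using penalty methods.
\emph{Math. Program.}, 10:287--311, 1976.

\bibitem{harwood}
S.~M. Harwood.
Analysis of the alternating direction method of multipliers for nonconvex problems.
\emph{Oper. Res. Forum}, 2, 2021, doi:10.1007/s43069-020-00043-y; arXiv:1902.07815.
Numbering follows the revised arXiv version.

\bibitem{liang}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
Local convergence properties of Douglas--Rachford and ADMM.
arXiv:1606.02116, 2016.

\bibitem{lin}
H.~Lin, J.~Yang, S.~Chen, and S.~Ma.
Fixed-parameter ADMM for nonconvex nonsmooth optimization.
arXiv:2612.33172, 2026.

\bibitem{ortega}
J.~M. Ortega and W.~C. Rheinboldt.
\emph{Iterative Solution of Nonlinear Equations in Several Variables}.
Academic Press, 1970.

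\bibitem{raghunathan}
A.~U. Raghunathan and S.~Di~Cairano.
ADMM for convex quadratic programs: Q-linear convergence and infeasibility detection.
arXiv:1411.7288, 2014.

\bibitem{rockafellar}
R.~T. Rockafellar.
Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity.
\emph{Set-Valued Var. Anal.}, 27:863--893, 2019.

\bibitem{spingarn}
J.~E. Spingarn.
Partial inverse of a monotone operator.
\emph{Appl. Math. Optim.}, 10:247--265, 1983.

\bibitem{wang}
Y.~Wang, W.~Yin, and J.~Zeng.
Global convergence of ADMM in nonconvex nonsmooth optimization.
\emph{J. Sci. Comput.}, 78:29--63, 2019.

\bibitem{xie}
X.~Xie, L.~Yang, and Q.~Li.
Local convergence analysis of ADMM for nonconvex composite optimization.
arXiv:2603.20751, 2026.

\bibitem{zhang}
Y.~Zhang.
Convergence of a class of stationary iterative methods for saddle point problems.
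\emph{J. Oper. Res. Soc. China}, 7:195--204, 2019.

\end{thebibliography}

\end{document}
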